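# Consensus with Rotated Output Saturations on Switching Digraphs: Every Symmetric Convex Range but the Ball Admits Divergence and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard consensus algorithm for agents in $\mathbf R^d$, $d\ge2$, whose measurements are projected onto centrally symmetric convex bodies, the sensor ranges. The graph is directed and time-varying, has bounded weights, and is strongly connected over every window of a fixed length. Suppose that all agents carry the same sensor, each in its own orientation. If the range is a Euclidean ball, the states are always bounded and the outputs always agree in the limit. For every other range, there is a periodically switching network that reaches consensus or diverges according to whether a given program halts on an input written in the initial state. For componentwise saturation, any two distinct orientations of the cube suffice, and the outcome survives perturbations of the initial state of a fixed size. Hence the domain of attraction can be undecidable, and the convergence time can lack a computable bound. For planar agents with four fixed square ranges, it is also undecidable whether the outputs agree from every initial state.

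## I. INTRODUCTION

Consider $N$ single-integrator agents with states $x_i\in\mathbf R^d$ and measured outputs $y_i$, coupled by the standard consensus algorithm

$$\dot x_i=\sum_{j=1}^N\alpha_{ij}(t)(y_j-y_i),\qquad i\in\mathcal V:=\{1,\dots,N\}.\tag{1}$$

With exact measurements, the states converge to a common value under weak connectivity conditions, even if the graph is directed and time-varying [2], [3].

Real sensors have a finite range. Lim and Ahn [1] found the exact domain of attraction of (1) for scalar saturated outputs. On undirected graphs, consensus is reached when the initial average lies within the smallest saturation level. On fixed digraphs, a weighted average plays the same role. They left three questions open: time-varying digraphs, multi-dimensional saturations that are not componentwise in the state, and the speed of convergence.

Other scalar nonlinearities are treated in [4], [5]. For vector agents, the closest positive result is that of Wu and Lu [6]. Their dual gradient method contains a discrete-time form of (1) with convex ranges, and it converges on undirected time-varying graphs. Shared coordinate axes are exploited in [7], and non-consensus attractors caused by asymmetric weights are found in [8] for agents confined to a sphere.

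These results suggest that saturation may stall (1) but cannot destabilize it. Indeed, a projection is monotone and nonexpansive, and it is exact near the origin. However, a saturated agent stores what it hears. An agent with a square range can saturate one coordinate while listening to one neighbor, and the other coordinate while listening to a second neighbor. It then outputs a corner of its square. This corner lies outside a rotated square, so it can saturate a differently oriented sensor, and the process repeats. The geometry resembles the wrapping effect of interval arithmetic [9]. Section VI gives a diverging example with eight agents.

The contributions of this paper are as follows.

First, we identify two safe situations. If a weighted average is invariant, the criterion of [1] extends to convex ranges (Theorem 3.1). If the ranges are multiples of one body, the states are bounded and the outputs agree on all uniformly strongly connected digraphs with bounded weights (Theorem 4.1).

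Second, we prove the main result. Among centrally symmetric ranges in dimension $d\ge2$, only the ball remains safe under arbitrary orientations. For every other range, each recursively enumerable set is the trace, on an arithmetic progression, of the domain of attraction of some periodic network (Theorem 4.3). For cubes, this holds robustly and for arbitrarily small misalignment (Theorem 4.2). Thus no algorithmic criterion can cover the first two questions of [1] together.

Third, global output agreement is undecidable for planar square ranges with heterogeneous levels (Theorem 5.1). Moreover, one fixed planar network has no computable bound on its convergence time (Corollary 5.1).

Undecidability is known for discrete-time saturated systems with arbitrary signed matrices [10], [11], piecewise affine maps [12], specially built smooth or polynomial vector fields [13], [14], and averaging systems whose graph depends on the state [15]. From this literature we borrow the reduction from mortality [12], the alternation of moving and resting variables [16], and the storage of counters in buffers [17]. The difficulty here is the rigidity of (1). The coupling is a Laplacian with nonnegative weights, the graph ignores the state, and there is no leader, constant input or gain. Amplification and negation must come from the shape of the sensor.

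Section II states the problem. Sections III and IV treat fixed and time-varying graphs, and Section V gives the extensions. Section VI contains the example and Section VII concludes. One lemma is proved in the Appendix.

## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Graph Theory

Agent $i$ hears agent $j$ at time $t$ if $\alpha_{ij}(t)>0$. The Laplacian is denoted by $L(t)$.

**Assumption 2.1.** The weights are measurable and $0\le\alpha_{ij}\le\bar\alpha$. There are $T,\delta>0$ such that, for every $t$, the pairs with $\int_t^{t+T}\alpha_{ij}\ge\delta$ form a strongly connected digraph.

A network is called *periodic* if its weights are periodic and constant on each slot $[k,k+1)$, $k=0,1,\dots$, and the union of its graphs over a period is strongly connected. Periodic networks satisfy Assumption 2.1. The following lemma is standard [3].

**Lemma 2.1.** Under Assumption 2.1 there are $T'>0$ and $\kappa\in(0,1)$ with the following properties.

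1. Every solution of $\dot u=-L(t)u$ converges to a multiple of $\mathbf 1$. If the weights and a bounded solution are defined on all of $\mathbf R$, its components are equal.
2. If $u\ge0$ is absolutely continuous, one of its components is identically zero, and $\dot u\le-L(t)u+\nu(t)\mathbf 1$, then
$$\max_i u_i(t+T')\le(1-\kappa)\max_iu_i(t)+\int_t^{t+T'}\nu.$$

*Proof:* The transition matrix $\Phi$ is row-stochastic, and entrywise
$$\Phi(t+T,t)\ge e^{-N\bar\alpha T}\Big(I+\int_t^{t+T}(N\bar\alpha I-L)\Big).$$
By strong connectivity, all entries of $\Phi(t+NT,t)$ are at least some $\kappa>0$. Hence $\max u-\min u$ contracts by $1-\kappa$ in time $T'=NT$, which gives 1). Variation of constants gives 2). ∎

### B. Problem Formulation

A *range* is a compact convex set $K=-K\subset\mathbf R^d$ with nonempty interior. We write $P_K$ for the Euclidean projection onto $K$, $B$ for the closed unit ball, and $\operatorname{sat}=P_{[-1,1]}$. The outputs in (1) are

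$$y_i=P_{K_i}(x_i).\tag{2}$$

For example, if $K_i=O_i[-1,1]^d$ with $O_i$ a rotation, then agent $i$ saturates componentwise in its own frame. The frames are known exactly, so $y_i=x_i$ whenever $x_i\in K_i$.

**Definition 2.1.** A solution achieves *consensus* if all $x_i(t)$ converge to one point. It achieves *output agreement* if $y_i(t)-y_j(t)\to0$ for all $i,j$. The *domain of attraction* $\mathcal X$ is the set of initial states that lead to consensus.

**Definition 2.2.** A network *encodes* $H\subset\{1,2,\dots\}$ with *margin* $\epsilon\ge0$ if there are $x^0,x^1\in(\mathbf R^d)^N$ with the following property. For every integer $m\ge1$ and every solution with $\max_i|x_i(0)-x_i^0-mx_i^1|\le\epsilon$:

1. if $m\in H$, consensus is achieved, and eventually $y_i=x_i$ for all $i$;
2. if $m\notin H$, then $\max_i|x_i(t)|\to\infty$ and output agreement fails.

Our networks are built from one instruction. Let $w=\sum_j\lambda_jy_j$ be a convex combination of outputs of agents other than $i$. We say that $i$ *listens to $w$ for duration $\tau$* if, during one slot, $\alpha_{ij}=\tau\lambda_j$ and the agents it hears have no incoming edges. These agents rest, and $x_i$ moves as a solution of

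$$\dot x=w-P_K(x),\qquad K=K_i,\tag{3}$$

does in time $\tau$. Any finite list of instructions, repeated forever, defines periodic weights.

**Lemma 2.2.** Let $K\supset B$ be a range in any dimension $d\ge1$.

1. $\langle P_K(x),x\rangle\ge|x|\min\{|x|,1\}$.
2. If $|w(t)|\le\beta\le\frac12$ in (3), then $|x(\tau)|\le\max\{\beta+\frac14,\ |x(0)|-\frac\tau4\}$.
3. Solutions of (3) with the same initial state and inputs $w,w'$ satisfy $|x(\tau)-x'(\tau)|\le\int_0^\tau|w-w'|$.

*Proof:* Part 1) is clear for $|x|\le1$. Otherwise, put $\omega=x/|x|\in K$. Monotonicity of $P_K$ gives $\langle P_K(x)-\omega,x-\omega\rangle\ge0$, so $\langle P_K(x),\omega\rangle\ge1$. Consequently $\frac d{dt}|x|\le-\frac14$ whenever $|x|\ge\beta+\frac14$, which proves 2). Part 3) also follows from monotonicity. ∎

### C. Counter Machines

A counter machine has finitely many states, some of them halting, and finitely many nonnegative integer counters. In one step it reads its state and which counters are zero. It then deterministically changes state and changes each counter by $-1$, $0$ or $1$, never decreasing a zero counter. A *configuration* consists of a state and the counter values. We use two known facts.

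- **(M1)** [18] For every recursively enumerable $H\subset\{1,2,\dots\}$, some machine halts from the configuration $(q_0;m,0,\dots,0)$ exactly when $m\in H$.
- **(M2)** [12] It is undecidable whether a given machine is *mortal*, that is, halts from every configuration.

In (M1) we add a counter that counts the steps, and a final routine that clears all counters. Then all counters are zero at halting, and one counter tends to infinity if $m\notin H$.

## III. FIXED GRAPH

A fixed strongly connected digraph has a vector $p>0$ with $p^TL=0$. Only this property is needed, so the next theorem also covers undirected and balanced time-varying graphs. It serves as a benchmark. Its Lyapunov function is the vector form of the one in [1], and is a dual objective of the type used in [6].

**Theorem 3.1.** Suppose that Assumption 2.1 holds and $p^TL(t)\equiv0$ for some $p>0$ with $\sum_ip_i=1$. Let $\bar x=\sum_ip_ix_i(0)$ and $K_\cap=\bigcap_iK_i$. Then the states are bounded and all outputs converge to $P_{K_\cap}(\bar x)$. Consensus at a point of $K_\cap$ is achieved if and only if $\bar x\in K_\cap$.

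*Proof:* The function $\phi_i(x)=\max_{y\in K_i}(\langle x,y\rangle-\frac12|y|^2)$ is nonnegative and radially unbounded, and its gradient is $P_{K_i}$. Since $p^TL=0$, the function $V=\sum_ip_i\phi_i(x_i)$ satisfies
$$\dot V=-\tfrac12\sum_{i,j}p_i\alpha_{ij}|y_i-y_j|^2.$$
So $x$ is bounded, and $\int_t^{t+T}\alpha_{ij}|y_i-y_j|\to0$ by the Cauchy–Schwarz inequality. The variation of the outputs over $[t,t+T]$ therefore tends to zero, and Assumption 2.1 yields output agreement.

At a limit point of $x(t)$, the outputs have a common value $C\in K_\cap$, and $z_i=x_i-C$ is normal to $K_i$ at $C$. The weighted average is invariant, so $\bar x-C=\sum_ip_iz_i$. This vector is normal to $K_\cap$ at $C$, hence $C=P_{K_\cap}(\bar x)$.

If $\bar x\in K_\cap$, then $\sum_ip_i\langle z_i,C\rangle=0$. Since $\langle z_i,C\rangle=\max_{y\in K_i}\langle z_i,y\rangle>0$ unless $z_i=0$, all $z_i$ vanish, and $x_i(t)\to\bar x$. The converse follows from the invariance of $\bar x$. ∎

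## IV. TIME-VARYING GRAPH

### A. Aligned Agents

**Theorem 4.1.** Let $d\ge1$ and $K_i=s_iK$, where $K$ is a range and $s_i>0$. Under Assumption 2.1, every solution is bounded and achieves output agreement.

*Proof:* We prove the statement with exponentially decaying terms $\nu_i(t)$ added to (1), by induction on the number of distinct levels. Normalize $\max_is_i=1$, and let $\mathcal I=\{i:s_i=1\}$. For $i\in\mathcal I$, the vector $z_i=x_i-y_i$ satisfies
$$\frac d{dt}\frac{|z_i|^2}2=-\sum_j\alpha_{ij}\langle z_i,y_i-y_j\rangle+\langle z_i,\nu_i\rangle.$$
All outputs lie in $K$, so $\langle z_i,y_i-y_j\rangle\ge0$. Thus $z_i$ is bounded, and each term of the sum is integrable on $[0,\infty)$.

Take any $t_k\to\infty$ and shift time by $t_k$. Along a subsequence, the weights converge weak\*, while all outputs and the states with $i\in\mathcal I$ converge locally uniformly on $\mathbf R$. Mark the limits with a tilde. The limit weights satisfy Assumption 2.1 on $\mathbf R$. For $i\in\mathcal I$ and almost every time,
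$$\dot{\tilde x}_i=F_i:=\sum_j\tilde\alpha_{ij}(\tilde y_j-\tilde y_i),\qquad\langle\tilde z_i,F_i\rangle=0.$$
For small $h>0$, the point $\tilde y_i+hF_i$ lies in $K$ and maximizes $\langle\tilde z_i,\cdot\rangle$ there. Hence $P_K(\tilde x_i+hF_i)=\tilde y_i+hF_i$. Since $P_K$ is Lipschitz, we obtain

$$\dot{\tilde y}_i=\sum_j\tilde\alpha_{ij}(\tilde y_j-\tilde y_i),\qquad i\in\mathcal I.\tag{4}$$

*1) Homogeneous case.* Here $\mathcal I=\mathcal V$. By Lemma 2.1, all $\tilde y_i$ are equal. Since the sequence $t_k$ was arbitrary, output agreement follows.

*2) Heterogeneous case.* Let $s<1$ be the next level, and put $u_i=\operatorname{dist}(\tilde y_i,sK)$. Then $u_i\equiv0$ for $i\notin\mathcal I$. By (4) and convexity of the distance, $\dot u\le-\tilde Lu$. Since $u$ is bounded on $\mathbf R$, Lemma 2.1 gives $u\equiv0$.

Thus $\operatorname{dist}(y_i(t),sK)\to0$. Since $sK\subset\operatorname{int}K$, eventually $x_i=y_i$ for all $i\in\mathcal I$. From then on, the distances $\operatorname{dist}(y_i(t),sK)$ satisfy the hypothesis of Lemma 2.1(2) with $\nu=\max_i|\nu_i|$, so they decay exponentially. Replacing the range $K$ by $sK$ therefore changes the $\nu_i$ only by exponentially decaying terms. This removes one level and completes the induction. ∎

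### B. Misaligned Agents

The construction has two parts. Scalar saturated agents can compute if they are supplied with constants $\pm\gamma$ beyond their saturation level. Misaligned agents can sustain such a supply and can switch it off.

Fix $\gamma>1$. Consider two copies of a finite set of scalar *registers*, each with state $\xi$ and output $\operatorname{sat}(\xi)$. A *signal* for a register is a convex combination of

- the constants $0$ and $\pm\gamma$,
- outputs of the other registers in its own copy, and
- negatives of the outputs of those other registers in the opposite copy.

Listening to a signal $w$ means $\dot\xi=w-\operatorname{sat}(\xi)$. Both copies execute the same instructions simultaneously.

Code the states of a counter machine by sign vectors $q$. Unused codes count as halting states, and halting configurations do not change. The registers are divided into cells, counters and gates. They *represent* the configuration $(q;c)$ if, in both copies,

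- cell $j$ satisfies $|\xi-q_j/2|\le\frac14$;
- counter $l$ satisfies $|\xi|\le\frac14$ if $c_l=0$, and $|\xi-(4c_l-2)|\le1$ if $c_l\ge1$;
- every gate satisfies $|\xi|\le\frac14$.

The following lemma is proved in the Appendix.

**Lemma 4.1.** For every counter machine and every $\gamma>1$, there are registers, including a *run gate*, and finite instruction lists STEP and CLEAR, with the following properties.

1. Suppose that the registers represent a configuration. After STEP, both run gates output $-1$ if the next configuration is halting, and $+1$ otherwise. After the subsequent CLEAR, the registers represent the next configuration.
2. Start from arbitrary real states and repeat STEP, CLEAR forever. If both run gates have output greater than $-1$ after every STEP, then the machine is not mortal.
3. The run gate hears every other register of its copy, and every register hears the constant $0$.

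For rational $\gamma$, all coefficients and durations are rational and computable from the machine.

We next specify what the supply must do.

**Definition 4.1.** Let $\mathcal K$ be a set of ranges containing $B$. A *pump* for $\mathcal K$ with tolerance $\epsilon\in[0,\frac14]$ consists of a number $\gamma>1$, a nonempty finite set $\mathcal N=-\mathcal N$ of unit vectors, and a finite family $(K_a,X_a,v_a,w_a)$. Here $K_a\in\mathcal K$, the set $X_a$ is compact and contains a closed ball of radius $\epsilon$, and
$$w_a:[0,T_a]\to g\operatorname{conv}\mathcal N,\qquad g:=\frac{2\gamma}{1+\gamma}\in(1,\gamma),$$
is piecewise constant. We require the following.

- **(P1)** For each $n\in\mathcal N$, some $K_n=K_{-n}\in\mathcal K$ satisfies $P_{K_n}(\xi n+\zeta)=\operatorname{sat}(\xi)n+\zeta$ for all $\xi\in\mathbf R$ and all $\zeta\perp n$ with $|\zeta|\le\epsilon$.
- **(P2)** $P_{K_a}\equiv v_a$ on $X_a$, $\ \sum_av_a=0$, and $\gamma\mathcal N\subset\operatorname{conv}\{v_a\}$.
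- **(P3)** $w_a$ vanishes on an initial interval longer than $4\max_{X_a}|x|$. Every input with $|w-w_a|\le\epsilon$ steers (3), with $K=K_a$, from $X_a$ into $X_a$ in time $T_a$.

**Lemma 4.2.** If $\mathcal K$ has a pump with tolerance $\epsilon$, then every recursively enumerable $H$ is encoded with margin $\epsilon$ by a periodic network with ranges in $\mathcal K$.

*Proof:* *Agents.* Take the machine from (M1). For each $n\in\mathcal N$, introduce one copy of its registers, as agents with range $K_n$. Write their states as $\xi n+\zeta$ with $\zeta\perp n$. The copies along $n$ and $-n$ are opposite to each other. Introduce also two *banks*, each having one agent with range $K_a$ for every $a$. A bank is *charged* if its agent $a$ lies in $X_a$ for every $a$.

By (P2), fixed convex combinations of the outputs of a charged bank produce $\pm\gamma n$ and all values of the $w_a$. We always produce $0$ as the uniform average of the bank.

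*Schedule.* One period has four stages.

1. All copies execute STEP, taking their constants from bank 1.
2. Agent $a$ of bank 2 runs through $w_a$ as follows. Write each value of $w_a$ as $g\sum_n\lambda_nn$ with convex coefficients, chosen uniform for the value $0$. The agent listens to $\sum_n\lambda_nu_n$, where
$$u_n=\frac1{1+\gamma}(\gamma n)+\frac\gamma{1+\gamma}r_n.\tag{5}$$
Here $\gamma n$ comes from bank 1, and $r_n$ is the output of the run gate along $n$.
3. All copies execute CLEAR, taking their constants from bank 1.
4. Agent $a$ of bank 1 runs through $w_a$, taking its values from bank 2.

Every register hears all of bank 1. Each run gate hears the rest of its copy. Every agent of bank 2 hears all run gates, and every agent of bank 1 hears all of bank 2. So the union graph is strongly connected.

*One period.* Suppose that at the start of a period both banks are charged, all registers have $|\zeta|\le\epsilon$, and every pair of copies represents the same configuration.

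By (P1), the components $\xi$ follow the scalar system of Lemma 4.1. Indeed, an output $\operatorname{sat}(\xi')(-n)+\zeta'$ of the opposite copy has component $-\operatorname{sat}(\xi')$ along $n$. Each $\zeta$ relaxes linearly toward a convex combination of $0$ and other transversal components, so $|\zeta|\le\epsilon$ is preserved. Thus the registers represent the next configuration after stage 3. There are two cases.

*1) The next configuration is not halting.* Then $|r_n-n|\le\epsilon$ in stage 2, and (5) gives $|u_n-gn|\le\epsilon$. By (P3), bank 2 is charged after stage 2, and bank 1 is charged after stage 4. The hypotheses hold again.

*2) The next configuration is halting.* Then $|r_n+n|\le\epsilon$, so $|u_n|\le\epsilon\le\frac14$. By Lemma 2.2(2), bank 2 ends in $\frac12B$, and then bank 1 ends in $\frac34B$. All counters of the machine are zero, so every register has norm at most $\frac34+\epsilon\le1$. All agents now lie in $B$, where (1) is linear and from which they cannot leave. Lemma 2.1 gives consensus.

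*Initial states.* Put each bank agent at the center of an $\epsilon$-ball in $X_a$. Along each $n$, put cell $j$ at $(q_{0,j}/2)n$, the first counter at $(4m-2)n$, and the other registers at $0$. This state has the form $x^0+mx^1$, and every state within $\epsilon$ of it satisfies the hypotheses above.

If $m\in H$, case 2) eventually occurs. If $m\notin H$, bank 1 outputs the points $v_a$, which are not all equal, at the start of every period. Moreover, one counter tends to infinity. ∎

We first apply the lemma to componentwise saturation.

**Theorem 4.2.** Let $Q\ne Q'$ be rotated copies of $[-1,1]^d$, $d\ge2$. Every recursively enumerable set is encoded with positive margin by a periodic network with ranges in $\{Q,Q'\}$. If the unit axis vectors of both cubes are rational, then the weights, $x^0$ and $x^1$ can be taken rational.

*Proof:* First suppose that the cubes have no common axis. Let $e_k$ and $e'_k$ be their unit axis vectors, and choose a rational $\gamma>1$ with $\gamma|\langle e_k,e'_l\rangle|\le1$ for all $k,l$. Let $\mathcal N=\{\pm e_k,\pm e'_k\}$. Let $v_a$ run through the vertices of both cubes, with $K_a$ the corresponding cube. Then (P1) holds and $\sum_av_a=0$. Also $\pm\gamma e'_l\in Q$ and $\pm\gamma e_k\in Q'$, so $\gamma\mathcal N\subset\operatorname{conv}\{v_a\}$.

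Choose positive integers $\tau_d,\dots,\tau_1$ with
$$(g-1)\tau_k\ge3+\sum_{l>k}\tau_l,$$
and let $M=3+3\max_k\tau_k$. For a vertex $v_a=\sum_k\sigma_ke_k$ of $Q$, use the coordinates $\xi_k=\sigma_k\langle x,e_k\rangle$, in which (3) decouples. Put $X_a=\{x:1\le\xi_k\le M\text{ for all }k\}$. Let $w_a$ equal $0$ for duration $4dM$, and then $g\sigma_ke_k$ for duration $\tau_k$, for $k=1,\dots,d$ in turn. Treat $Q'$ in the same way.

Start in $X_a$ and apply $w_a$. By Lemma 2.2(2), $|\xi_k|\le\frac14$ after the first interval, and this remains true until the turn of coordinate $k$. During its turn, $\xi_k$ grows at a rate between $g-1$ and $3$. Afterwards it decreases at a rate of at most $1$. So it ends in $[2,M-1]$. By Lemma 2.2(3), (P3) holds with $\epsilon=1/T_a$, and Lemma 4.2 applies.

If there are common axes, let $E$ be the orthogonal complement of their span. Then $E\ne\{0\}$, and (1) splits into independent systems on $E$ and $E^\perp$. Apply the construction in $E$. The components in $E^\perp$ start in $\epsilon B$, so they remain unsaturated and reach consensus.

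Finally, a rational point in the convex hull of rational points has rational convex coefficients. This gives the last assertion. ∎

**Remark 4.1.** Take $H$ to be the halting set, $d=2$, and the rotation with cosine $3/5$. We obtain one fixed network with rational data for which membership of a rational point in $\mathcal X$ is undecidable. It stays undecidable under the promise that the $\epsilon$-neighborhood of the point lies entirely inside or entirely outside $\mathcal X$.

A general range need not have corners. The next lemma replaces them. It shows that a deeply saturated agent can be steered by small inputs to an output outside the inscribed ball.

**Lemma 4.3.** Let $K\supsetneq B$ be a range in $\mathbf R^d$, $d\ge2$, and let $n_0\in\partial K$ with $|n_0|=1$. Then $P_K(\xi n_0)=\operatorname{sat}(\xi)n_0$ for all $\xi$. Moreover, for some $\Lambda>1$, a piecewise constant input with $|w|\le0.85$ steers (3) from $\Lambda n_0$ to a point $x^*$ with $|P_K(x^*)|>1$.

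*Proof:* A hyperplane supporting $K$ at $n_0$ also supports $B$, so its normal is $n_0$. Together with $K=-K$, this gives the first claim.

Let $Ru\in K$ with $|u|=1$ and $R>1$. Let $\omega(s)$, $0\le s\le\varphi$, be a unit-speed arc on the unit sphere from $n_0$ to $u$. Put $\Lambda=Re^{10\varphi}$ and consider the spiral
$$x(t)=(\Lambda-t)\,\omega\Big(\frac1{10}\ln\frac\Lambda{\Lambda-t}\Big),\qquad0\le t\le\Lambda-R.$$
It runs from $\Lambda n_0$ to $Ru$, so $|P_K(x(t))|$ passes from $1$ to $R$. Stop at the first time when this norm equals $\rho=\min\{R,5/4\}$.

The spiral solves (3) with the continuous input $w=P_K(x)-\omega+\frac1{10}\omega'$. Since $|x|>1$, Lemma 2.2(1) gives $\langle P_K(x),\omega\rangle\ge1$. Up to the stopping time, therefore,
$$|P_K(x)-\omega|^2\le\rho^2-1\le\tfrac9{16},$$
and $|w|\le0.85$. Sample $w$ on a fine grid. By Lemma 2.2(3), the resulting endpoint $x^*$ still satisfies $|P_K(x^*)|>1$. ∎

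We can now state the main result.

**Theorem 4.3.** Let $K$ be a range in $\mathbf R^d$, $d\ge2$, and consider networks in which every $K_i$ is a rotated copy of $K$.

1. If $K$ is a Euclidean ball, then under Assumption 2.1 every solution is bounded and achieves output agreement.
2. Otherwise, every recursively enumerable set is encoded, with margin $0$, by such a periodic network. In particular, there are unbounded solutions without output agreement, and the set $\{m:x^0+mx^1\in\mathcal X\}$ can be undecidable.

*Proof:* Part 1) is a case of Theorem 4.1.

For part 2), rescale so that $B$ is the largest centered ball in $K$. Take $n_0$, $\Lambda$ and $x^*$ as in Lemma 4.3. Put $v=P_K(x^*)$, and fix a rational $\gamma\in(1,|v|)$. Define an input $w$ in four pieces.

1. Apply $0$ for duration $4|x^*|+1$. This takes $x^*$ to a point $x'$ with $|x'|\le\frac14$.
2. Apply $-x'$ for duration $\ln2$. The motion is linear and ends at $0$.
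3. Apply $gn_0$ until the state equals $\Lambda n_0$. This happens because $g>1$.
4. Apply the input of Lemma 4.3, which returns the state to $x^*$.

The rotation group is compact and acts transitively on spheres. So there is a finite set $\mathcal O$ of rotations with
$$\operatorname{conv}\{\pm On_0:O\in\mathcal O\}\supset0.85B,\qquad\operatorname{conv}\{\pm Ov:O\in\mathcal O\}\supset\gamma B.$$
Let $\mathcal N=\{\pm On_0:O\in\mathcal O\}$. For $a=(O,\pm)$, put
$$K_a=OK,\qquad X_a=\{\pm Ox^*\},\qquad v_a=\pm Ov,\qquad w_a=\pm Ow,$$
with the same single sign throughout. All values of $w_a$ lie in $g\operatorname{conv}\mathcal N$, and (P1)–(P3) hold with $\epsilon=0$. Lemma 4.2 completes the proof. ∎

**Remark 4.2.** The weights in Theorem 4.3 may be irrational, but they hide no information about $H$. The pump depends only on $K$, and $H$ enters only through the finite rational data of Lemma 4.1.

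## V. EXTENSIONS

### A. Global Output Agreement

One might hope at least to recognize the networks in which no solution diverges. This requires control of all initial states, including those that encode nothing. We obtain it from one agent with a very small range, whose output is always nearly zero.

Let $Q=[-1,1]^2$ and $D=\{(a,b):|a|+|b|\le\frac32\}$.

**Theorem 5.1.** Consider planar periodic networks with rational weights and ranges in $\{10^{-3}Q,\ Q,\ \frac54Q,\ D\}$, where the number of agents is part of the input. It is undecidable whether all solutions achieve output agreement. It is also undecidable whether all solutions are bounded.

*Proof:* Given a counter machine, we build a network that has both properties if the machine is mortal, and neither property otherwise. The theorem then follows from (M2).

*Step 1: Coordinates.* Define linear functionals $f_\theta$, $\theta\in\mathbf Z_8$, by
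$$f_0=a,\quad f_1=\tfrac23(a+b),\quad f_2=b,\quad f_3=\tfrac23(b-a),\quad f_{\theta+4}=-f_\theta.$$
Then $Q=\{f_\theta\le1\text{ for even }\theta\}$ and $D=\{f_\theta\le1\text{ for odd }\theta\}$. For each square, its four functionals serve as coordinates, and under (3) each obeys $\dot\xi=f_\theta(w)-\operatorname{sat}(\xi)$. Moreover,
$$f_\theta=\beta_\theta\,\frac{f_{\theta-1}+f_{\theta+1}}2,$$
where $\beta_\theta=\frac32$ for even $\theta$ and $\beta_\theta=\frac43$ for odd $\theta$. Let $v_\theta$ be the vertex given by $f_{\theta-1}=f_{\theta+1}=1$.

*Step 2: The network.* The agents are:

- an agent $o$ with range $10^{-3}Q$, so that always $|f_\theta(y_o)|\le0.002$;
- ring agents $k\in\mathbf Z_8$, with range $D$ for even $k$ and $Q$ for odd $k$;
- two agents $h_\pm$ with range $\frac54Q$;
- two copies of the registers of Lemma 4.1, with $\gamma=\frac54$ and range $Q$.

In the first copy $\xi=f_0(x)$, and the constants $\gamma,-\gamma,0$ are taken from $y_{h_+}$, $y_{h_-}$ and their average. In the second copy $\xi=f_4(x)$, and $h_+$ and $h_-$ are exchanged. Let $r_0$ and $r_4$ be the vector outputs of the run gates of the first and second copy.

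Put $\mu_0=\mu_4=\frac12$, $\mu_k=0$ otherwise, and $\lambda_k=1.01-\mu_k$. Define the convex combinations
$$u_k=\frac{\lambda_k}{\beta_k}y_k+\mu_kr_k+\Big(1-\frac{\lambda_k}{\beta_k}-\mu_k\Big)y_o,$$
where the middle term is absent if $\mu_k=0$. Ring agent $k$ is *refreshed* by listening to $y_o$, $u_{k-1}$, $u_{k+1}$, $y_o$ for the durations $10^8$, $10^6$, $10^3$, $1$, respectively.

One period consists of the following stages.

1. $h_+$ listens to $y_0$ and $h_-$ listens to $y_4$, for duration $1$.
2. STEP is executed.
3. The odd ring agents are refreshed.
4. CLEAR is executed.
5. The even ring agents are refreshed.
6. $o$ listens to the average of all other outputs for duration $1$.

The union graph is strongly connected, because $o$ hears everyone and reaches everyone through the ring and $h_\pm$.

The last three instructions of a refresh change each coordinate by less than $4\cdot10^6$. By Lemma 2.2(2), in all sufficiently late periods the first instruction therefore leaves each coordinate in $[-\frac12,\frac12]$.

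*Step 3: The machine is not mortal.* Start with $x_k=v_k$, $x_{h_\pm}=\pm(\frac54,0)$ and $x_o=0$. Put the registers on the horizontal axis, representing a configuration from which the machine never halts. The last claim of Step 2 then holds from the first period on.

Inductively, $h_\pm$ output $\pm(\frac54,0)$, the registers stay on the axis, and $r_0=-r_4=(1,0)$ after STEP. Whenever $u_k$ is used,
$$f_k(u_k)\ge1.008,\qquad|f_{k\pm2}(u_k)|\le0.002.$$
In a refresh of agent $k$, after the first instruction, coordinate $f_{k-1}$ gains at least $8000$ and then loses at most $2002$. Coordinate $f_{k+1}$ stays in $[-\frac12,\frac12]$, then gains at least $8$ and loses at most $2$. So the output returns to $v_k$, and agreement fails. Also, $|x_{h_\pm}|$ grows by $\frac14$ in every period.

*Step 4: The machine is mortal.* Consider late periods of an arbitrary solution. For $\theta\equiv k\pmod2$, say that $y_k$ has *mark* $\theta$ if $f_\theta(y_k)>0.9\beta_\theta$. This implies $f_{\theta\pm1}(y_k)>0.8$, so an output has at most one mark.

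For such $\theta$ we have $f_\theta(y_k)\le\beta_k$, and $f_\theta(r_k)\le1$ if $k\in\{0,4\}$. The definition of $u_k$ therefore gives

$$f_\theta(u_k)>1\ \Longrightarrow\ y_k\text{ has mark }\theta,\ \text{ and }f_\theta(r_k)>0.9\text{ if }k\in\{0,4\}.\tag{6}$$

Suppose that a refresh of agent $k$ ends with mark $\theta$. Then each of $f_{\theta-1}$ and $f_{\theta+1}$ exceeds $1$ at $u_{k-1}$ or at $u_{k+1}$. Otherwise that coordinate would be at most $1$ before the last instruction, and at most $e^{-1}+0.002<0.8$ after it. By (6), the two neighbors have the marks $\theta-1$ and $\theta+1$ in some order, and the premise of (6) holds for both.

Call the four outputs produced by stage 3 or stage 5 a *generation*. Suppose that infinitely many generations contain a mark. One mark forces all four outputs to be marked three generations earlier. Hence all late generations are fully marked.

Within a late generation, consecutive marks differ by $\pm2$, and the next generation carries their midpoints. If two consecutive differences had opposite signs, two consecutive midpoints would coincide, which is impossible. So the marks have the form $\theta_0+\sigma k$, with $\theta_0$ even and $\sigma=\pm1$, and later generations inherit this formula. The symmetries of $Q$ preserve all four ranges and map solutions to solutions. We may therefore assume that agent $k$ has mark $k$.

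Now $h_+$ always listens to a first coordinate above $1.35$. Its own first coordinate gains at least $0.1$ per period, so eventually the first coordinate of its output is exactly $\frac54$. The mirrored statement holds for $h_-$. From then on the registers follow the scalar system of Lemma 4.1. By (6), both run gates exceed $0.9$ after every STEP. Lemma 4.1(2) contradicts mortality.

Hence there are eventually no marks. By (6), every input of a ring agent then lies in that agent's range. Each ring agent enters its range during its next refresh and never leaves it. The tail of the solution is thus unchanged if $D$ is replaced by $2Q\supset D$. All ranges are then multiples of $Q$, and Theorem 4.1 gives boundedness and output agreement. ∎

Dimension two is minimal, since Theorem 4.1 covers all scalar ranges.

### B. Speed of Convergence

**Corollary 5.1.** For the fixed network of Remark 4.1, there is no computable function $F$ with the following property: for every integer $R$, each solution with $x(0)\in\mathcal X$ and $\max_i|x_i(0)|\le R$ satisfies $\max_{i,j}|x_i(t)-x_j(t)|\le1$ for all $t\ge F(R)$.

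*Proof:* Start from $x^0+mx^1$. Until the machine halts, bank 1 is charged at the start of each period, so two of its states are at least $2$ apart. Such an $F$ would give a computable bound on the halting time for every $m\in H$, and would thus decide $H$. ∎

## VI. AN EXPLICIT EXAMPLE

The basic instability can be checked by hand. Let $n_k=(\cos\frac{k\pi}4,\sin\frac{k\pi}4)$ for $k\in\mathbf Z_8$. Agent $k$ saturates at level $1$ along the orthogonal axes $n_{k-1}$ and $n_{k+1}$. Thus there are two frames, $45^\circ$ apart. Call agents $2j$ and $2j+1$ partners.

All nonzero weights equal $1$, and the period is $14$. First, each even agent hears its partner for $5$ time units and then its other ring neighbor for $2$ time units. Next, the odd agents do the same.

Suppose that both coordinates of every agent are at least $1$. A resting agent $k$ then outputs $\sqrt2\,n_k$. For an active agent, the coordinate pointing to its partner gains $5(\sqrt2-1)$ and then loses $2$. The other coordinate stays nonnegative in the first phase. In the second phase it is at least $1$ after time $\ln(2+\sqrt2)<2$.

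So the supposition is reproduced, and one coordinate of every agent grows by $5\sqrt2-7>0$ per period. This holds on a set of initial states with nonempty interior. In particular it holds for $x_k(0)=\sqrt2\,n_k$, where every initial measurement is exact and the average is zero. The weights integrated over a period even form an undirected ring.

## VII. CONCLUSIONS AND FUTURE WORK

Under Assumption 2.1, output saturation cannot destabilize the standard consensus algorithm if a weighted average is invariant, or if all ranges are multiples of one body. With directed switching and arbitrary orientations, the ball is the only centrally symmetric range that retains this guarantee. Every other shape lets a suitably designed network simulate any counter machine.

Several questions remain.

1. The margin is positive for cubes, but Theorem 4.3 gives only margin zero for general ranges. We have not proved robustness to perturbations of the weights.
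2. Theorem 5.1 uses heterogeneous levels. We do not know whether global output agreement is undecidable for identical sensors.
3. For balls in dimension $d\ge2$, we have proved global output agreement but have not described the domain $\mathcal X$ of state consensus.

## APPENDIX: PROOF OF LEMMA 4.1

We construct gates and counter updates, assemble them into the two lists, and then verify the lemma. Put $\eta=1-1/\gamma$. Every constant in $[-\gamma,\gamma]$ is a signal. If $s$ is a signal, then so is $1+\eta s=(1-\eta)\gamma+\eta s$.

*Step 1: Gates.* A gate with input $s$ listens to $1+\eta s$ for duration $\tau_1$, and then to $-\gamma$ for duration $\tau_2$, where
$$\tau_2=\frac2{\gamma-1},\qquad\tau_1=\frac{32}\eta\big(2+(\gamma+1)\tau_2\big).$$
During the second instruction, $-(\gamma+1)\le\dot\xi\le-(\gamma-1)$.

Suppose that initially $|\xi|\le\frac14$. If $s\le0$, then $\xi\le1$ after the first instruction, so the final output is $-1$. If $s\ge\frac1{32}$, then $\dot\xi\ge\eta/32$ during the first instruction, so the final output is $+1$.

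The inputs $(b_1+b_2-1)/3$ and $(b_1+b_2+1)/3$ give AND and OR of bits $b_1,b_2\in\{\pm1\}$. If a bit has the same value in both copies, its negation is available from the opposite copy. So any Boolean function of such bits can be computed. For arbitrary $b_1,b_2\in[-1,1]$, we still have:

- **(G)** An AND gate outputs $-1$ if one of its inputs is $-1$. An OR gate outputs $-1$ if both of its inputs are $-1$.

*Step 2: Counter updates.* To change a counter from $c$ to $c'$, put
$$\Delta=2c'-1\ \text{ if }c=0,\qquad\Delta=2(c'-c)\ \text{ if }c\ge1.$$
The number $\Delta\in\{-2,\dots,2\}$ depends only on the machine state and the zero tests. Write it as $(b_1+\dots+b_4)/2$ with bits $b_j$. Then $(3+\Delta)/5=\frac35+\frac1{10}\sum_jb_j$ is a signal. The counter listens to $w=1+\eta(3+\Delta)/5>1$ for duration $10/\eta$, and then to $0$ for duration $6$.

We claim that the result represents $c'$, provided that the counter represents $c\ge1$, or that $c=0$ and $|\xi|\le1$.

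During the first instruction,
$$\dot\xi=(w-1)+(1-\operatorname{sat}\xi).$$
The first term contributes $2(3+\Delta)$. If $c\ge1$, the second term vanishes. If $c=0$, then $1-\xi$ decays at least as fast as $e^{-t}$ while it is positive, so the second term contributes between $0$ and $1-\xi(0)$. In both cases the first instruction ends with $|\xi-(4c'+4)|\le1$.

If $c'\ge1$, the counter stays saturated during the second instruction and loses exactly $6$. If $c'=0$, it falls to $1$ within time $4$ and ends in $[0,e^{-2}]\subset[0,\frac14]$. This proves the claim. In particular, errors do not accumulate.

*Step 3: The lists.* The *reading* of a cell is its output. The reading of a counter is $\frac12\operatorname{sat}(\xi)-\frac14$. For a reading $s$, let $s'$ be the corresponding reading in the opposite copy. STEP consists of the following parts, with each gate used once.

1. For each reading $s$, run an *input gate* on $s$. Also run gates on $\frac s2-\frac1{32}$ and $-\frac{s'}2-\frac1{32}$, and call their OR the *check* of $s$.
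2. From the input gates, compute the next state $q'$, the four bits of each $\Delta$, and the bit "$q'$ is not halting".
3. Combine this last bit and all checks by a tree of AND gates. Its root is the run gate.
4. Let cell $j$ listen to $\frac12q'_j+\frac12\cdot0$ for duration $2$, and update the counters as in Step 2.

In CLEAR, the run gate listens to the average of the other outputs of its copy for duration $1$. Then every gate listens to $0$ for duration $4(G+1)$, where $G=(\gamma+1)(\tau_1+\tau_2+1)$.

A gate moves by at most $G$ before this last instruction. By Lemma 2.2(2), one round of STEP and CLEAR thus takes $|\xi|$ to at most

$$\max\{\tfrac14,\ |\xi|-1\}.\tag{7}$$

Property 3) and the rationality assertion hold by construction.

*Step 4: Property 1).* If a configuration is represented, every reading has absolute value at least $\frac18$. Its sign is the same in both copies and gives the correct state bit or zero test. So all input gates are correct, all checks equal $+1$, and the run gates have the stated outputs.

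Each cell ends within $\frac54e^{-2}<\frac14$ of $q'_j/2$. The counters are correct by Step 2, and the gates are reset by (7).

*Step 5: Property 2).* After finitely many rounds, the following bounds hold at the start of every round.

- Gates satisfy $|\xi|\le\frac14$, by (7).
- Cells satisfy $|\xi|\le\frac34$, by Lemma 2.2(2).
- Counters satisfy $\xi\ge-1$, because their inputs are nonnegative.

Since both run gates exceed $-1$, (G) shows that every check exceeds $-1$ in both copies. Hence each pair of readings satisfies
$$\big(s>\tfrac1{16}\ \text{ or }\ s'<-\tfrac1{16}\big)\quad\text{and}\quad\big(s'>\tfrac1{16}\ \text{ or }\ s<-\tfrac1{16}\big).$$
So either both readings exceed $\frac1{16}$, or both are below $-\frac1{16}$. The input gates therefore hold exact bits, equal in the two copies, and part 2 of STEP is computed correctly. The states that are read follow the transition rule for the zero tests that are read, and no halting state is reached.

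It remains to show that these zero tests eventually come from integer counter values. Consider one counter of the first copy.

*1) It is read as zero in some late round.* Then $-1\le\xi<\frac38$ in that round. Assign it the value $0$. By Step 2, it represents the correct value in every later round.

*2) It is never read as zero in late rounds.* Choose an integer $c\ge1$ with $\xi\le4c-1$ at the start of one such round. Compare the counter with a fictitious one that starts at $4c-1$, which represents $c$, and receives the same inputs. Scalar flows preserve order, so the fictitious counter stays above the real one. By Step 2, it is updated correctly while its value is positive. If its value reached $0$, the real counter would satisfy $\xi\le\frac14$ and would be read as zero. So its value stays positive, in agreement with the tests.

From some round on, the states and these integer values form an infinite run of the machine. Hence the machine is not mortal. ∎
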